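\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Optimal Whitening against Outlier Propagation\\ for Robust Sure Screening in Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust screening in linear mixed models can be carried out by whitening each cluster and then fitting robust marginal regressions. Whitening, however, passes one corrupted response on to several transformed responses, and the whitening matrix is not unique. We ask which choice spreads outliers least. With $q$ random effects and a small contamination rate $\eps$, a tree whitening corrupts a fraction at most $q\eps\log_2\{4/(q\eps)\}$ of the transformed sample, for every design and cluster size. Our main result shows that both the factor $q$ and the logarithm are unavoidable: for almost every random-effects design and clusters of size at least $1/\eps$, every whitening corrupts an expected fraction at least $\{1-o(1)\}q\eps\log(1/\eps)$. For one random effect the optimum is found exactly. We then show that, for Gaussian covariates and data-independent response outliers, screening by the density power divergence with parameter $\alpha$ has a sharp threshold where the uncorrupted fraction equals $\alpha(1+\alpha)^{-3/2}$. Above it, sure screening holds for all outlier values. Below it, large outliers make the ranking uniformly random. In clusters of size $N$, the usual symmetric whitening therefore tolerates a contamination rate of only $O(1/N)$, whereas the best attainable rate is of order $1/q$.
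\end{abstract}

\section{Introduction}\label{SEC:intro}

Linear mixed models (LMMs) describe clustered and longitudinal data through fixed effects, shared by all clusters, and random effects (REs), which vary between them \citep{LW}. A convenient way to analyse them is to multiply the data of each cluster by a matrix $W$ with $W\Sigma W^\top=I$, where $\Sigma$ is the within-cluster covariance, and then to apply a method designed for independent errors. \citet{GT} take this route to a robust version of sure independence screening \citep{FL}. Their procedure, DPD-SISP, whitens with a proxy for $\Sigma$ and ranks the covariates by marginal slopes fitted with the density power divergence (DPD) of \citet{BHHJ}.

Every rotation of a whitening matrix is again a whitening matrix. DPD-SISP uses the symmetric, or ZCA, choice $\Sigma^{-1/2}$, which keeps the transformed variables closest to the original ones \citep{KLS}. For least squares the rotation is immaterial, but for a robust fit it is not. The breakdown results that support DPD-SISP, such as those of \citet{JRBG}, count corrupted rows of the \emph{transformed} sample, whereas errors occur in the \emph{recorded} one. Under ZCA, a single bad response corrupts essentially its whole cluster. It is then natural to ask which whitening spreads outliers least, and how much spreading cannot be avoided.

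That linear transformations propagate outliers was emphasized by \citet{AVYZ}; see \citet{HRR} for a review. For mixed models, \citet{AY} limit the problem by working with pairs of observations. To our knowledge, propagation has not been minimized over whitening matrices. The closest mathematical results concern sparse orthogonal matrices. \citet{CSa,CSb} found the least number of nonzero entries in an orthonormal system orthogonal to one vector without zeros. For a complete system in $\R^N$ it is about $N\log_2N$, as for the Haar wavelet. For systems orthogonal to $q$ prescribed vectors, the constructions of \citet{Al}, \citet{TW} and \citet{HM} use about $qN\log_2N$ entries. The lower bounds known to us have order $N\log N$, from the one-vector case, or $qN$, from the absence of sparse vectors in the span, which is the mechanism used by \citet{KV}. They do not decide whether the two costs multiply.

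In this paper, we prove that they do, for almost every RE design (Theorem~\ref{THM:lower}). This determines the least possible propagation, to leading order, within the factor $1/\log2<1.45$, for every number of REs. The matching upper bound is attained by a whitening built on a binary tree (Theorem~\ref{THM:upper}). For one RE, we adapt the count of Cheon and Shader to obtain a single whitening that is exactly optimal at all contamination rates (Theorem~\ref{THM:exact}).

We also show that propagation is the quantity that governs DPD screening. Under a Gaussian design, success against arbitrarily large outliers is decided by whether the uncorrupted fraction of the transformed sample exceeds an explicit constant (Theorem~\ref{THM:screen}). This gives the critical contamination rate of every whitening (Theorem~\ref{THM:rates}). For example, with a random intercept, clusters of size 64 and $\alpha=0.3$, it is $2.5\%$ for ZCA and $42.6\%$ for the optimal whitening. All proofs are given in Appendix~\ref{APP}.

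\section{Model Framework and Notation}\label{SEC:model}

We observe $m$ independent clusters of sizes $n_1,\ldots,n_m$, with $n=\sum_in_i$, from
\[
y_i=X_i\beta+Z_ib_i+e_i+\xi_i,\qquad i=1,\ldots,m.
\]
Here $X_i$ has $p\ge2$ columns, $Z_i$ has $q$ columns, and $b_i$ and $e_i$ are independent and centred, with covariances $\Psi$ and $\sigma^2I$. The vector $\xi=(\xi_1^\top,\ldots,\xi_m^\top)^\top$ holds the gross errors, and $B$ denotes its support. The support of $\beta$ is $\mathcal S_0$.

When a single cluster is under discussion we drop the index $i$, write $N>q$ for its size, and denote the rows of $Z$ by $z_1^\top,\ldots,z_N^\top$. Let $P$ be a positive definite proxy for $\Psi/\sigma^2$, and put $\Sigma=I+ZPZ^\top$. A \emph{whitening} is an $N\times N$ matrix $W$ with $W\Sigma W^\top=I$. By the Woodbury formula, this is equivalent to
\begin{equation}\label{EQ:gram}
W^\top W+ZMZ^\top=I_N,
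\end{equation}
where $M=(P^{-1}+Z^\top Z)^{-1}$ is positive definite.

Let $S_r$ be the support of row $r$ of $W$, and call $s_r=|S_r|$ its \emph{size}. The row is \emph{touched} if $S_r\cap B\ne\emptyset$. If each response is contaminated independently with probability $\eps$, the expected fraction of touched rows is
\[
\Phi_W(\eps)=\frac1N\sum_{r=1}^N\bigl\{1-(1-\eps)^{s_r}\bigr\}.
\]
We call $\Phi_W$ the \emph{propagation function} of $W$. Two conditions on the design will be used.

\begin{itemize}
\item[(A1)] Any $q$ rows of $Z$ are linearly independent.
\item[(A2)] We have $z_j=(\varphi_1(t_j),\ldots,\varphi_q(t_j))^\top$, where $\varphi_1,\ldots,\varphi_q$ are linearly independent polynomials on $\R^g$ with rational coefficients, and the $Ng$ coordinates of $t_1,\ldots,t_N$ are algebraically independent over $\Q$.
\end{itemize}

Algebraic independence holds with probability one whenever $(t_1,\ldots,t_N)$ has a joint density. Thus (A2) covers a random intercept with random slopes on continuous covariates, and polynomial growth curves at irregular visit times. It implies (A1), because each $q\times q$ minor of $Z$ is a nonzero rational polynomial in the $t_j$.

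Throughout, $\log$ is the natural logarithm, $\R^G$ is the space of vectors supported on an index set $G$, and $v|_G$ is the restriction of $v$ to $G$.

\section{Proposed Tree Whitening}\label{SEC:method}

\subsection{The Tree Whitening Algorithm}

A contrast orthogonal to the columns of $Z$ is free of the REs. Algorithm~\ref{ALG} extracts such contrasts from small groups of observations first, and passes at most $q$ summaries of each group on to the next stage. This is the multiwavelet construction of \citet{Al} and \citet{TW}, with the columns of $Z$ in place of polynomials.

\begin{algorithm}[h]
\caption{Tree whitening of one cluster}\label{ALG}
\begin{algorithmic}[1]
\STATE Split $\{1,\ldots,N\}$ into $\lceil N/q\rceil$ blocks of size at most $q$ and place them in a queue. For each block $G$, set $U_G=\R^G$.
\WHILE{the queue holds more than one group}
\STATE Remove the first two groups $G',G''$, and append $G=G'\cup G''$ to the queue.
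\STATE Choose $U_G\subseteq U_{G'}\oplus U_{G''}$, of dimension $\min(q,\dim U_{G'}+\dim U_{G''})$, containing the restrictions to $G$ of the columns of $Z$.
\STATE Output, as rows, an orthonormal basis of $(U_{G'}\oplus U_{G''})\cap U_G^\perp$.
\ENDWHILE
\STATE Output a basis of the last space $U$ that is orthonormal for the inner product $u^\top\Sigma v$.
\end{algorithmic}
\end{algorithm}

The rows from Step 5 form an orthonormal basis of $U^\perp$. Since $U$ contains the columns of $Z$, the matrix $\Sigma$ acts as the identity on $U^\perp$. The output is therefore a whitening, which we denote by $W^{\rm tree}$. It can be applied to a vector in $O(qN)$ operations, and only its last $q$ rows depend on the proxy.

\subsection{A Refinement for One Random Effect}\label{SEC:refine}

Let $q=1$, so that $Z$ is a vector $z$, and assume (A1). Treat the RE as an extra observation with index $0$ and $z_0=-P^{-1/2}$, in the manner of \citet{Ho}. Merge $\{0\}$ with $\{1\}$ as in Steps 4--5, and then run the loop on the queue $\{0,1\},\{2\},\ldots,\{N\}$. This gives $N$ orthonormal vectors $(w_{r0},w_r)$ orthogonal to $(z_0,z)$. Hence $w_{r0}=P^{1/2}z^\top w_r$ and
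\[
w_r^\top\Sigma w_{r'}=w_r^\top w_{r'}+w_{r0}w_{r'0}=\delta_{rr'}.
\]
The vectors $w_r$ are thus the rows of a whitening, denoted by $W^\circ$.

\section{Theoretical Guarantees on Outlier Propagation}\label{SEC:theory}

\subsection{Propagation under the Tree Whitening}

Define $h(x)=x\log_2(4/x)$ for $0<x\le1$, with $h(0)=0$ and $h(x)=2$ for $x>1$.

\begin{theorem}\label{THM:upper}
Apply Algorithm~\ref{ALG} in every cluster. For all designs, all cluster sizes and every set $B$ of contaminated responses, the fraction of touched rows is at most $h(q|B|/n)$. Moreover, for $q\eps\le1$,
\[
\Phi_{W^{\rm tree}}(\eps)\le q\eps\log_2\frac{4}{q\eps}.
\]
\end{theorem}

In particular, any $n/(8q)$ outliers, wherever they lie, leave at least $3/8$ of the transformed responses intact.

\subsection{A Matching Lower Bound for Almost Every Design}

The next theorem is our main result. It places no structural restriction on $W$.

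\begin{theorem}\label{THM:lower}
Under Assumption (A2), the following results hold.
\begin{itemize}
\item[a)] Let $W$ be any real matrix, with any number of rows, that satisfies \eqref{EQ:gram} for some positive definite $M$. Then, for $e\le\lambda\le N$,
\[
\frac1N\sum_r\min(s_r,\lambda)\ \ge\ q\bigl\{\log\lambda-2\log(18q\log\lambda)\bigr\}.
\]
\item[b)] For every proxy, every whitening $W$ and $1/N\le\eps\le1/e$,
\[
\Phi_W(\eps)\ \ge\ q\eps\Bigl\{\log\frac1\eps-3\log\log\frac1\eps-2\log(24q)\Bigr\}.
\]
\end{itemize}
\end{theorem}

Let $\eps\to0$ with $N\ge1/\eps$ and $\log q=o\{\log(1/\eps)\}$. Theorems~\ref{THM:upper} and~\ref{THM:lower} then give
\begin{equation}\label{EQ:law}
\{1-o(1)\}\,q\eps\log\frac1\eps\ \le\ \min_W\Phi_W(\eps)\ \le\ \{1+o(1)\}\,q\eps\log_2\frac1\eps .
\end{equation}
Part (a) also applies to orthonormal bases of the contrasts, for which $M=(Z^\top Z)^{-1}$. Taking $\lambda=N$ and $q=N^{o(1)}$, we see that every orthonormal basis of the vectors with $q$ vanishing moments, on almost any $N$ nodes, has at least $\{1-o(1)\}qN\log N$ nonzero entries. The multiwavelet bases cited in Section~\ref{SEC:intro} are thus asymptotically the sparsest possible, up to the factor $1/\log2$.

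The idea of the proof is as follows. The columns of $W$, each extended by $M^{1/2}z_j$, are orthonormal. We use the algebraic independence to enlarge most of them to subspaces of dimension at least $q$, most pairs of which are still orthogonal. A dimension count then shows that about $q\delta N$ rows must meet a random set of density $\delta$ at least twice. Integration over $\delta$ produces the logarithm.

Three ingredients have precedents. Algebraic independence is a familiar source of lower bounds for linear circuits \citep{SS}. Conditioning on a random set of columns is a form of pinning \citep{Mo,CO}. Summation over scales is used for superconcentrators by \citet{RT}.

\subsection{The Exact Optimum for One Random Effect}

For $0\le x<1$, let $\Lambda(x)=\max_{\ell\ge0}\{\ell+2-2^{\ell+1}(1-x)\}$, the maximum being over integers. Define the integers $\Lambda_N(k)=N\Lambda(k/N)$, and put
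\[
s_0^\circ=1,\qquad s_k^\circ=\Lambda_N(k)-\Lambda_N(k-1),\quad k=1,\ldots,N-1.
\]
When $N$ is a power of two, this list consists of a single 1 and of $N/2^\ell$ copies of $2^\ell$, for $1\le\ell\le\log_2N$. Further, let
\[
\Phi_\infty(\eps)=\sum_{\ell\ge1}2^{-\ell}\bigl\{1-(1-\eps)^{2^\ell}\bigr\}=\eps\log_2(1/\eps)+O(\eps).
\]

\begin{theorem}\label{THM:exact}
Suppose that $Z$ has no zero row, and let $W$ be any whitening.
\begin{itemize}
\item[a)] If $q=1$, the row sizes of $W^\circ$ are $s_0^\circ,\ldots,s_{N-1}^\circ$, and $\sum_rf(s_r)\ge\sum_kf(s_k^\circ)$ for every nondecreasing concave $f$. In particular, $\Phi_W(\eps)\ge\Phi_{W^\circ}(\eps)$ for all $\eps$. Also $\Phi_{W^\circ}(\eps)\le\Phi_\infty(\eps)$.
\item[b)] For every $q$ and $\eps$, we have $\Phi_W(\eps)\ge\Phi_\infty(\eps)-q/N$.
\end{itemize}
\end{theorem}

The count $\Lambda_N(k)$ for orthonormal contrasts is due to \citet{CSa,CSb}, and the passage to concave costs parallels \citet{GK}. Theorem~\ref{THM:exact} carries these over to whitenings, whose rows need not be contrasts. Part (b) shows that the logarithm is needed for designs outside (A2) as well, such as equally spaced visit times.

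\section{Sure Screening under Contamination}\label{SEC:screen}

\subsection{A Sharp Threshold for DPD Screening}

Now let $W$ be block diagonal over the clusters, and write $\widetilde y=Wy$ and $\widetilde X=WX$. Fix $\alpha\in(0,1]$, and put
\[
\rho(t)=e^{-\alpha t^2/2},\qquad \tau_\alpha=\alpha(1+\alpha)^{-3/2}.
\]
Up to an increasing affine map, the marginal loss of DPD-SISP for covariate $j$ is
\begin{equation}\label{EQ:loss}
\mathcal L(a,b,\varsigma)=\varsigma^{-\alpha}\Bigl\{\tau_\alpha-\frac1n\sum_{r=1}^n\rho\Bigl(\frac{\widetilde y_r-a-b\,\widetilde x_{rj}}{\varsigma}\Bigr)\Bigr\}.
\end{equation}
Let $\widehat\beta_j$ be the slope $b$ of any global minimizer over $\R^2\times(0,\infty)$. The covariates are ranked by $|\widehat\beta_j|$. We assume the following.

\begin{itemize}
\item[(B1)] The rows of $\widetilde X$ are independent $N_p(0,\Gamma)$ vectors, where $\Gamma$ has unit diagonal. The whitened error $\widetilde y-\widetilde X\beta-W\xi$ is $N_n(0,\sigma^2I)$ and independent of $\widetilde X$.
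\item[(B2)] The gross errors $\xi$ are independent of the covariates, the REs and the noise.
\end{itemize}

Assumption (B1) holds for all whitenings at once in a Gaussian LMM with exact proxy, when the $X_i$ are independent matrix normal with row covariance $\Sigma_i$ and column covariance $\Gamma$, and are independent of the REs and the noise. All whitenings then behave identically on clean data, so any difference between them is due to propagation.

Write $c=\Gamma\beta$ for the vector of marginal slopes and $\omega^2=\beta^\top\Gamma\beta+\sigma^2$. We condition on $B$, and let $\pi$ be the fraction of untouched rows.

\begin{theorem}\label{THM:screen}
Under (B1)--(B2), the following results hold.
\begin{itemize}
\item[a)] Let $\pi\ge\tau_\alpha+\eta$ with $\eta>0$. There is a constant $C=C(\alpha,\eta)$ such that, whatever the values of the gross errors,
\[
P\Bigl(\max_{j\le p}|\widehat\beta_j-c_j|>C\omega\sqrt{t/n}\Bigr)\le Ce^{-t}\qquad\text{for }\log(np)\le t\le n/C.
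\]
\item[b)] Let $\pi<\tau_\alpha$, $\Gamma=I$ and $\max(2,n_1,\ldots,n_m)<\tau_\alpha n$. Let $\xi=K\xi^0$, where the entries of $\xi^0$ on $B$ have a joint density. Then, as $K\to\infty$, the ranking converges almost surely to a uniformly distributed permutation. In particular, for every $\beta$, the probability that the top $d$ covariates contain $\mathcal S_0$ tends to $\binom{d}{|\mathcal S_0|}/\binom{p}{|\mathcal S_0|}$.
\end{itemize}
\end{theorem}

Part (a) gives sure screening at the clean-data rate. Suppose that $\omega$ is bounded, $\min_{j\in\mathcal S_0}|c_j|\ge c_0n^{-\kappa}$ with $0<\kappa<1/2$, and $\log p=o(n^{1-2\kappa})$. With probability tending to one, all estimation errors are below $c_0n^{-\kappa}/4$. Thresholding at $c_0n^{-\kappa}/2$ then retains $\mathcal S_0$. It selects $O\{n^{2\kappa}\lambda_{\max}(\Gamma)\}$ covariates, because $\|c\|_2^2\le\lambda_{\max}(\Gamma)\omega^2$.

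The constant $\tau_\alpha$ already appears in the breakdown analysis of \citet{BHHJ}. Consistency under data-independent outliers is known for Huber regression \citep{dNS}. The role of Theorem~\ref{THM:screen} is to show that the threshold depends on the whitening only through $\pi$.

\subsection{Critical Contamination Rates}

Suppose that all clusters have size $N$, that their whitenings have the same row sizes, and that responses are contaminated independently with probability $\eps$. By Hoeffding's inequality, $|\pi-1+\Phi_W(\eps)|\le\eta$ with probability at least $1-2e^{-2m\eta^2}$. As $m\to\infty$, the two regimes of Theorem~\ref{THM:screen} are therefore separated by the \emph{critical rate} $\eps_\alpha(W)$, the unique solution of
\begin{equation}\label{EQ:crit}
\Phi_W(\eps)=1-\tau_\alpha .
\end{equation}

\begin{theorem}\label{THM:rates}
Under (A1), the following results hold for every $\alpha\in(0,1]$.
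\begin{itemize}
\item[a)] For ZCA, $\eps_\alpha(\Sigma^{-1/2})\le\log(1/\tau_\alpha)/(N-q+1)$.
\item[b)] For the tree whitening, $\eps_\alpha(W^{\rm tree})>1/(8q)$ for all $N$.
\item[c)] As $N\to\infty$ with $q$ fixed, $\max_W\eps_\alpha(W)\le\{\log(1/\tau_\alpha)+o(1)\}/(q+1)$.
\item[d)] If $q=1$, then $W^\circ$ maximizes $\eps_\alpha$ over all whitenings, and ZCA minimizes it.
\end{itemize}
\end{theorem}

Table~\ref{TAB} shows that the difference is substantial even for small clusters.

\begin{table}[h]
\centering
\caption{Critical rates for one random effect, obtained by solving \eqref{EQ:crit}.}\label{TAB}
\begin{tabular}{ll|cccc}\hline
 & Whitening & $N=4$ & $N=16$ & $N=64$ & $N\to\infty$\\\hline
$\alpha=0.3$ & ZCA & 0.329 & 0.095 & 0.025 & 0\\
 & $W^\circ$ & 0.578 & 0.459 & 0.426 & 0.415\\\hline
$\alpha=0.5$ & ZCA & 0.278 & 0.078 & 0.020 & 0\\
 & $W^\circ$ & 0.493 & 0.378 & 0.348 & 0.338\\\hline
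\end{tabular}
\end{table}

\begin{remark}
Critical rates can exceed $1/2$ because outliers satisfying (B2) cannot imitate a regression on the covariates. Like breakdown points, these rates concern arbitrarily large outliers. They do not conflict with the simulations of \citet{GT}, where the outliers have moderate size and ZCA passes only a small multiple of each to the other rows.
\end{remark}

\section{Concluding Remarks}

Removing the dependence due to $q$ random effects has an unavoidable cost in robustness. For almost every design it turns a small contamination rate $\eps$ into one of order $q\eps\log(1/\eps)$. The tree whitening attains this order, and substituting it for ZCA in DPD-SISP raises the tolerated contamination from $O(1/N)$ to the best possible order $1/q$.

Some questions remain open. For $q\ge2$ we have not determined the leading constant in \eqref{EQ:law}, which lies between $1$ and $1/\log2$. The factor $q$ in the lower bound is proved under (A2), and we do not know whether it persists for equally spaced visit times. Finally, the results of Section~\ref{SEC:theory} are distribution-free, but Theorem~\ref{THM:screen} relies on Gaussian covariates and does not cover leverage points or outliers chosen after seeing the data.

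\appendix
\section{Proofs of the Results}\label{APP}

\subsection{Proof of Theorem \ref{THM:upper}}

\begin{lemma}\label{LEM:queue}
Run the queue of Algorithm~\ref{ALG} on $\nu$ blocks. After $k$ merges, let $d_j$ be the number of merges that have involved block $j$. Then the $d_j$ differ by at most one, and $\sum_j2^{-d_j}=\nu-k$.
\end{lemma}

\begin{proof}
Place the blocks on a circle. The groups in the queue are always consecutive arcs, and each merged arc starts where the previous one ended. This proves the first claim. By induction, each current group contributes exactly one to the sum.
\end{proof}

Consider a cluster of size $N$ with $b$ outliers. We show that at most $Nh(qb/N)$ of its rows are touched. This is trivial if $b=0$ or $qb\ge N$. Otherwise $\nu=\lceil N/q\rceil\ge2$. By Lemma~\ref{LEM:queue}, the depth $L$ of the merging tree satisfies $2^{L-1}<\nu\le2^L$, so that $2^L<2N/q$ and $b\le2^L$.

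At distance $\ell$ from the root, at most $\min(b,2^\ell)$ merges involve an outlier. Now
\[
\sum_{\ell=0}^{L-1}\min(b,2^\ell)\le b\log_2(2^{L+1}/b)-1,
\]
because equality holds when $b$ is a power of two, the left side is linear in between, and the right side is concave. Each merge outputs at most $q$ rows, and so does Step 7. At most $qb\log_2\{4N/(qb)\}$ rows are therefore touched, as claimed.

The function $h$ is concave. Jensen's inequality, applied over the clusters or over a random $B$, completes the proof. \qed

\subsection{Proof of Theorem \ref{THM:lower}}

Assumption (A2) enters only through the following lemma.

\begin{lemma}\label{LEM:generic}
Assume (A2), and let $F\subset\R$ be a field generated over $\Q$ by $\nu$ numbers. Then at most $\nu$ indices $j$ satisfy $\gamma^\top z_j=0$ for some nonzero $\gamma\in F^q$.
\end{lemma}

\begin{proof}
For such a $j$, the polynomial $\sum_l\gamma_l\varphi_l$ is nonzero, has coefficients in $F$ and vanishes at $t_j$. Hence $F(t_j)$ has transcendence degree at most $g-1$ over $F$. If there are $k$ such indices, then $F(t_1,\ldots,t_N)$ has transcendence degree at most $\nu+Ng-k$ over $\Q$. By (A2), this degree is at least $Ng$.
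\end{proof}

\noindent\textbf{Proof of Part (a):}
Let $A$ be the set of rows with $s_r\le\lambda$, and $R$ the set of remaining rows. Put $A(j)=\{r\in A:j\in S_r\}$, $d_j=|A(j)|$ and $D=q+N^{-1}\sum_r\min(s_r,\lambda)$. Since $\lambda\le N$,
\begin{equation}\label{EQ:budget}
\sum_{j=1}^N(d_j+q)\le ND,\qquad \sum_{r\in A}s_r+\lambda(|R|+q)\le ND.
\end{equation}
Let $a_j\in\R^A$ be the part of column $j$ of $W$ in the rows $A$. Let $v_j\in\R^R\oplus\R^q$ be the rest of that column, followed by $M^{1/2}z_j$. By \eqref{EQ:gram}, the vectors $o_j=(a_j,v_j)$ are orthonormal. Let $\zeta(a,v)$ be $M^{-1/2}$ times the last $q$ coordinates of $v$, so that $\zeta(o_j)=z_j$.

\medskip\noindent\textit{Step 1: enlarging columns to subspaces.}
Fix $T\subseteq\{1,\ldots,N\}$. Let $F$ be the field generated by the entries of $a_l$ and $z_l$ for $l\in T$. It has $\sum_{l\in T}(d_l+q)$ generators. Put $V=\spn\{v_l:l\in T\}$ and $H=\R^A\oplus V$. As a basis of $H$, take the standard basis of $\R^A$ together with a basis of $V$ selected from the $v_l$, $l\in T$. Call a vector of $H$ \emph{rational} if its coordinates in this basis lie in $F$. Call a subspace rational if it is spanned by rational vectors.

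For $l,l'\in T$, we have $v_l^\top v_{l'}=\delta_{ll'}-a_l^\top a_{l'}\in F$. Thus the Gram matrix of the basis has entries in $F$, and solving the normal equations shows that $o_l$ is rational for all $l\in T$. It also follows that orthogonal complements in $H$ of rational subspaces are rational. Intersections of rational subspaces are rational too. Finally, $\zeta$ maps rational vectors into $F^q$.

Call $j$ \emph{good} if $j\notin T$, $v_j\in V$, and $\gamma^\top z_j\ne0$ for all nonzero $\gamma\in F^q$. For good $j$, let $L_j$ be the smallest rational subspace containing $o_j$. Then
\begin{equation}\label{EQ:hull}
\zeta(L_j)=\R^q,\qquad L_j\subseteq\R^{A(j)}\oplus V,\qquad L_j\perp o_l\ \text{ for all }l\in T.
\end{equation}
Indeed, $\zeta(L_j)$ is spanned by vectors of $F^q$ and contains $z_j$. If it were a proper subspace, some nonzero $\gamma\in F^q$ would annihilate it. The other two claims hold because $\R^{A(j)}\oplus V$ and $H\cap o_l^\perp$ are rational subspaces containing $o_j$.

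\medskip\noindent\textit{Step 2: a criterion for orthogonality.}
For each $i$, define
\[
g_i(T)=\rank\{(a_l|_{A(i)},v_l):l\in T\}-\rank\{v_l:l\in T\}.
\]
We have $0\le g_i\le d_i$. Also, $g_i$ is nondecreasing in $T$, since a new index that raises the second rank raises the first. We claim that, for distinct good $i$ and $j$,
\begin{equation}\label{EQ:conflict}
g_i(T\cup\{j\})=g_i(T)\quad\Longrightarrow\quad L_i\perp L_j.
\end{equation}
As $v_j\in V$, the hypothesis says that $(a_j|_{A(i)},v_j)=\sum_{l\in T}\mu_l(a_l|_{A(i)},v_l)$ for some real $\mu_l$. For $x\in L_i$, \eqref{EQ:hull} then gives $x^\top o_j=\sum_l\mu_lx^\top o_l=0$. So the rational subspace $H\cap L_i^\perp$ contains $o_j$, and therefore contains $L_j$.

\medskip\noindent\textit{Step 3: a dimension count.}
Let $J$ be a set of good indices whose spaces $L_j$ are pairwise orthogonal, and put $A_2(J)=\{r\in A:|S_r\cap J|\ge2\}$. We claim that
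\begin{equation}\label{EQ:hall}
q|J|\le|A_2(J)|+|R|+q.
\end{equation}
By \eqref{EQ:hull}, we can choose $q$-dimensional subspaces $L_j'\subseteq L_j$ on which $\zeta$ is injective. Their sum has dimension $q|J|$. It suffices to show that $x=\sum_{j\in J}x_j$, with $x_j\in L_j'$, is zero whenever its $v$-part and its coordinates in $A_2(J)$ vanish.

Each row outside $A_2(J)$ belongs to $A(j)$ for at most one $j\in J$. For such an $x$, therefore,
\[
\sum_{j\in J}\|x_j\|^2=\|x\|^2=\sum_{j\in J}\bigl\|x_j|_{A\setminus A_2(J)}\bigr\|^2.
\]
So every $x_j$ has zero $v$-part. Hence $\zeta(x_j)=0$ and $x_j=0$, which proves \eqref{EQ:hall}.

\medskip\noindent\textit{Step 4: choosing $T$ and $J$ at random.}
Fix $\delta\in[1/\lambda,1]$, and put $k=\lceil N\sqrt\delta\rceil$. Draw independent uniform indices, and let $T_u$ be the set of the first $u$ of them. Take $T=T_u$ with $u$ uniform on $\{0,\ldots,k-1\}$, so that $u\le N\sqrt\delta$. For any nondecreasing integer-valued set function $g$ with values in $[0,G]$, telescoping gives
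\begin{equation}\label{EQ:pin}
E\,\#\{j:g(T\cup\{j\})>g(T)\}\le\frac Nk\sum_{u=0}^{k-1}E\{g(T_{u+1})-g(T_u)\}\le\frac{G}{\sqrt\delta}.
\end{equation}

Each of the three requirements for being good fails for at most $ND\sqrt\delta$ indices in expectation. For the first, $|T|\le N\sqrt\delta$ and $D\ge1$. For the second, apply \eqref{EQ:pin} to $\rank\{v_l:l\in T\}$, with $G=|R|+q\le ND\delta$. For the third, use Lemma~\ref{LEM:generic} and the first bound in \eqref{EQ:budget}. Moreover, by \eqref{EQ:conflict} and \eqref{EQ:pin}, the expected number of pairs of distinct good indices with $L_i\not\perp L_j$ is at most $\sum_id_i/\sqrt\delta\le ND/\sqrt\delta$.

Independently of $T$, let $J_0$ contain each index independently with probability $\delta$. Delete from $J_0$ the indices that are not good, and one member of each non-orthogonal pair. The remaining set $J$ satisfies
\[
E|J|\ge\delta N(1-3D\sqrt\delta)-\delta^2ND/\sqrt\delta=\delta N(1-4D\sqrt\delta).
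\]
Since $A_2(J)\subseteq A_2(J_0)$, taking expectations in \eqref{EQ:hall} yields
\begin{equation}\label{EQ:scale}
\sum_{r\in A}P\{\mathrm{Bin}(s_r,\delta)\ge2\}+|R|+q\ \ge\ q\delta N(1-4D\sqrt\delta).
\end{equation}

\medskip\noindent\textit{Step 5: integration over $\delta$.}
Observe that
\[
\delta^{-2}P\{\mathrm{Bin}(s,\delta)\ge2\}=-\frac{d}{d\delta}\,\frac{1-(1-\delta)^s}{\delta},
\]
whose integral over $(0,1)$ is at most $s$. Suppose that $1/\lambda\le\delta_0:=(4D)^{-2}$. Divide \eqref{EQ:scale} by $\delta^2$ and integrate over $[1/\lambda,\delta_0]$. By \eqref{EQ:budget}, the left side gives at most $ND$. The right side gives at least $qN\{\log(\lambda\delta_0)-2\}$. Hence
\[
D\ge q\{\log\lambda-2\log(4eD)\}.
\]
This also holds when $1/\lambda>\delta_0$, as the right side is then negative. Considering the cases $D\le q\log\lambda$ and $D>q\log\lambda$ separately, we obtain $D\ge q\{\log\lambda-2\log(4eq\log\lambda)\}$. Subtracting $q$ and using $4e^{3/2}<18$ proves Part (a).

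\medskip\noindent\textbf{Proof of Part (b):}
Put $\ell=\log(1/\eps)\ge1$ and $\lambda=1/(\eps\ell)\in[e,N]$. From $1-e^{-x}\ge x(1-x/2)$,
\[
1-(1-\eps)^s\ge\Bigl(1-\frac1{2\ell}\Bigr)\eps\min(s,\lambda).
\]
By Part (a), $\Phi_W(\eps)\ge q\eps\{1-1/(2\ell)\}\{\ell-3\log\ell-2\log(18q)\}$. The last factor is at most $\ell$, so multiplying it by $1-1/(2\ell)$ lowers it by at most $1/2$. Since $18e^{1/4}<24$, the result follows. \qed

\subsection{Proof of Theorem \ref{THM:exact}}

We use a Kraft-type inequality, proved with the random signs of \citet{Ha}.

\begin{lemma}\label{LEM:kraft}
Let $k$ orthonormal vectors in $\R^{N'}$ be orthogonal to a vector $\bar z$ without zero entries, and let $d_j$ of them be nonzero at coordinate $j$. Then $\sum_j2^{-d_j}\le N'-k$.
\end{lemma}

\begin{proof}
After changing the signs of coordinates, we may assume $\bar z>0$. Multiply the vectors by independent random signs, and let $J$ be the set of coordinates at which all of them are nonnegative. Then $E|J|=\sum_j2^{-d_j}$. The projection $\Pi$ onto their span is entrywise nonnegative on $J\times J$. If $v\in\R^J$ lies in the span, its entrywise absolute value satisfies $|v|^\top\Pi|v|\ge v^\top\Pi v=\|v\|^2$. So $|v|$ lies in the span, which gives $|v|^\top\bar z=0$ and $v=0$. Hence $|J|+k\le N'$.
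\end{proof}

For integers $d,\ell\ge0$, convexity gives
\begin{equation}\label{EQ:chord}
d\ge\ell+2-2^{\ell+1-d},\quad\text{with equality for }d\in\{\ell,\ell+1\}.
\end{equation}
The matrix $[W,\ WZP^{1/2}]$ has orthonormal rows. They are orthogonal to $(ZP^{1/2}\gamma,-\gamma)$, which has no zero entry for a suitable $\gamma\in\R^q$. Take any $k\ge q$ of these rows. Lemma~\ref{LEM:kraft}, with its last $q$ terms dropped, gives $\sum_{j\le N}2^{-d_j}<N-(k-q)$. Summing \eqref{EQ:chord} over $j$ and maximizing over $\ell$, we find that any $k\ge q$ rows of $W$ have total size at least $1+\Lambda_N(k-q)$.

Order the row sizes as $s_{(1)}\le\cdots\le s_{(N)}$. Let $(u_1,\ldots,u_N)$ consist of $q-1$ zeros followed by $s_0^\circ,\ldots,s_{N-q}^\circ$. We have shown that all partial sums of $s_{(k)}-u_k$ are nonnegative. For nondecreasing concave $f$, the numbers $\Delta_k=f(s_{(k)}+1)-f(s_{(k)})$ are nonnegative and nonincreasing. By concavity and summation by parts,
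\begin{equation}\label{EQ:major}
\sum_k\{f(s_{(k)})-f(u_k)\}\ge\sum_k\Delta_k(s_{(k)}-u_k)\ge0.
\end{equation}

Let $q=1$. The row produced by merging $G'$ and $G''$ is proportional to $z|_{G'}/\|z|_{G'}\|^2-z|_{G''}/\|z|_{G''}\|^2$, and so is nonzero throughout $G'\cup G''$. The first row of $W^\circ$ has size one. By Lemma~\ref{LEM:queue} and the equality case of \eqref{EQ:chord}, its next $k$ rows have total size $\Lambda_N(k)$. Its row sizes are therefore the $s_k^\circ$, and \eqref{EQ:major} proves its optimality.

Finally, take $f(s)=1-(1-\eps)^s$. The derivative $\Lambda'$ is nondecreasing, and equals $2^\ell$ on an interval of length $2^{-\ell}$ for each $\ell\ge1$. Thus $\Phi_\infty(\eps)=\int_0^1f(\Lambda')$. For $k\ge1$, $s_k^\circ$ is the mean of $\Lambda'$ over $[(k-1)/N,k/N]$. Monotonicity and Jensen's inequality give
\[
f(s_{k-1}^\circ)\le N\int_{(k-1)/N}^{k/N}f(\Lambda')\le f(s_k^\circ),
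\]
on the left for $1\le k\le N$ and on the right for $1\le k<N$. Summing the left inequality gives $\Phi_{W^\circ}\le\Phi_\infty$. Summing the right one over $k\le N-q$, and using \eqref{EQ:major} and $0\le f\le1$, gives Part (b). \qed

\subsection{Proof of Theorem \ref{THM:screen}}

Write $\tau=\tau_\alpha$ and $\psi(t)=t\rho(t)$. For data $(x_r,y_r)$ and $\theta=(a,b,\varsigma)$, put $t_r(\theta)=(y_r-a-bx_r)/\varsigma$.

\begin{lemma}\label{LEM:compact}
Suppose that $\tau n>2$, that the $x_r$ are distinct, and that every line contains fewer than $\tau n$ of the points. Then, for all data in some neighbourhood, the loss \eqref{EQ:loss} attains a negative minimum, and its minimizers lie in one compact subset of $\R^2\times(0,\infty)$.
\end{lemma}

\begin{proof}
Let $k=\lceil\tau n\rceil$, and choose $C_0$ with $k-1+n\rho(C_0)<\tau n$. Taking $a=b=0$ and $\varsigma$ large shows that $\inf\mathcal L<-c_1$ for some $c_1>0$, uniformly near the data. Suppose that $\mathcal L(\theta)\le-c_1$. Then $\varsigma^{-\alpha}\ge c_1$, and at least $k$ points have $|t_r(\theta)|\le C_0$. The least squares residual of any $k$ points is bounded away from zero near the data, so $\varsigma$ is bounded away from zero. Any two of these points then bound $a$ and $b$.
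\end{proof}

\noindent\textbf{Proof of Part (a):}
Condition on $u=W\xi$, fix $j$, and put $x_r=\widetilde x_{rj}$. Then $\widetilde y_r=c_jx_r+\nu_r+u_r$, where $\nu_r$ is a nondegenerate normal variable independent of $x_r$. For $C$ large we have $\tau n>2$, and Lemma~\ref{LEM:compact} applies almost surely.

\smallskip\noindent\textit{The scale is bounded.}
The clean responses $y^0=\widetilde y-u$ satisfy $\|y^0\|^2\le4n\omega^2$ with probability at least $1-e^{-n/2}$. Put $\varsigma_0=2\omega/\sqrt\eta$. Using $\rho(t)\ge1-t^2/2$ on the untouched rows and $\rho\ge0$ on the others, we get $\mathcal L(0,0,\varsigma_0)\le-\eta\varsigma_0^{-\alpha}/2$. Since $\mathcal L\ge-\varsigma^{-\alpha}$, every minimizer $\widehat\theta$ has
\begin{equation}\label{EQ:scalebd}
\widehat\varsigma\le(2/\eta)^{1/\alpha}\varsigma_0.
\end{equation}

\smallskip\noindent\textit{Estimating equations.}
Stationarity in $b$ and in $\varsigma$ gives $\sum_rx_r\psi(t_r)=0$ and $n^{-1}\sum_r(1-t_r^2)\rho(t_r)=\tau$. As $\psi'(t)=(1-\alpha t^2)\rho(t)$ and $\alpha\le1$, at $\widehat\theta$ we have
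\begin{equation}\label{EQ:ee}
\frac1n\sum_rx_r\psi(t_r)=0,\qquad\frac1n\sum_r\psi'(t_r)\ge\tau.
\end{equation}
For fixed $\theta$, Gaussian integration by parts gives, whatever the value of $u_r$,
\begin{equation}\label{EQ:stein}
E\{x_r\psi(t_r)\}=\frac{c_j-b}{\varsigma}\,E\psi'(t_r).
\end{equation}

\smallskip\noindent\textit{Uniform concentration.}
Each $f\in\{\psi,\psi'\}$ satisfies $f(t)=\int f'(v)1\{t>v\}\,dv$, with $\int|f'|\le C_\alpha$. Uniformly in $\theta$, the two averages in \eqref{EQ:ee} therefore differ from their means by at most $C_\alpha\Delta$. Here $\Delta$ is the largest deviation of $n^{-1}\sum_rg_r1\{(x_r,\widetilde y_r)\in\mathcal H\}$ from its mean, over open half-planes $\mathcal H$ and the two choices $g_r=1$ and $g_r=x_r$.

Half-planes cut at most $(n+1)^3$ subsets from $n$ points. Symmetrization \citep[Section II.3]{Po} needs only independent summands. Combined with Hoeffding's inequality on the event $\sum_rg_r^2\le4n$, it gives, for $n\delta^2\ge8$,
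\[
P(\Delta>\delta)\le8e^{-n/2}+16(n+1)^3e^{-n\delta^2/128}.
\]
Take $\delta^2=512t/n$. For $C$ large, a union bound shows that $\Delta\le\delta$ for all $j$, and that \eqref{EQ:scalebd} holds, with probability at least $1-Ce^{-t}$. Also $C_\alpha\delta\le\tau/2$, because $t\le n/C$. On this event, \eqref{EQ:ee} and \eqref{EQ:stein} give
\[
\frac{\tau}{2}\cdot\frac{|c_j-\widehat\beta_j|}{\widehat\varsigma}\le C_\alpha\delta.
\]
Together with \eqref{EQ:scalebd}, this proves Part (a).

\medskip\noindent\textbf{Proof of Part (b):}
Condition on $u=W\xi^0$. Almost surely, $u$ has exactly $\pi n$ zero entries, and its nonzero entries in different clusters are different. So no value occurs in $u$ as many as $\tau n$ times. For almost every $x\in\R^n$, a non-horizontal line contains at most two of the points $(x_r,u_r)$. Thus Lemma~\ref{LEM:compact} applies to the data $(x,u)$.

\smallskip\noindent\textit{The minimizing slope for $(x,u)$ is almost everywhere unique.}
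For $v\in\R^n$, put
\[
Q(v)=\sup_{a,\varsigma}\ \varsigma^{-1}\Bigl\{\frac1n\sum_r\rho\Bigl(\frac{v_r-a}{\varsigma}\Bigr)-\tau\Bigr\}_+^{1/\alpha},
\]
so that $Q(\mu v)=Q(v)/|\mu|$ for $\mu\ne0$. A minimizing slope maximizes $Q(u-bx)$. Along the line $x+tu$, homogeneity gives
\[
g(t):=\sup_bQ\{u-b(x+tu)\}=\sup_{(\mu,\nu)\ne0}|\mu+\nu t|\,Q(\mu u-\nu x).
\]
For almost every $x$, Lemma~\ref{LEM:compact} makes $g(t)$ finite and positive for almost every $t$. The last expression then shows that $g$ is a finite convex function. If $b$ is optimal at $t$, the choice $(\mu,\nu)=(1-bt,b)$ gives $g(t+t')\ge(1+bt')g(t)$ for all $t'$. Hence $b=g'(t)/g(t)$ for almost every $t$. By Fubini's theorem, the minimizing slope $b(x)$ is unique for almost every $x$.

\smallskip\noindent\textit{The law of $|b(x)|$ has no atoms for standard normal $x$.}
If $b(x)=0$, the intercept-only problem for $u$ has a minimizer. Fix one, $(a_0,\varsigma_0)$, depending on $u$ alone. Then $(a_0,0,\varsigma_0)$ minimizes $\mathcal L$, so $\sum_rx_r\psi\{(u_r-a_0)/\varsigma_0\}=0$. As $u$ is not constant, this confines $x$ to a hyperplane. Positive atoms are excluded by the relation $b(\mu x)=b(x)/\mu$ and polar coordinates.

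\smallskip\noindent\textit{Conclusion.}
Since $\widetilde y/K\to u$, scale equivariance, Lemma~\ref{LEM:compact} and uniqueness give $\widehat\beta_j/K\to b(\widetilde x_j)$ almost surely, where $\widetilde x_j$ is column $j$ of $\widetilde X$. Given $u$, the variables $|b(\widetilde x_j)|$ are independent and identically distributed, without atoms. Their ranking is therefore uniform, and it agrees with that of the $|\widehat\beta_j|$ for all large $K$. \qed

\subsection{Proof of Theorem \ref{THM:rates}}

For Part (a), note that $I-\Sigma^{-1/2}$ is positive semidefinite, with the same column space as $Z$. So it equals $ZM'Z^\top$ for a positive definite $M'$. The diagonal of $\Sigma^{-1/2}$ is positive, and by (A1) at most $q-1$ of the $z_j$ are orthogonal to $M'z_r$. Hence $s_r\ge N-q+1$ for all $r$, and $1-\Phi_{\Sigma^{-1/2}}(\eps)\le e^{-(N-q+1)\eps}$.

Part (b) follows from Theorem~\ref{THM:upper}, since $h(1/8)=5/8$ and $\tau_\alpha\le2^{-3/2}<3/8$.

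For Part (c), consider the rows $w_r$ of size at most $q$, and put $u_r=P^{1/2}Z^\top w_r$. By (A1), $u_r\ne0$. Suppose that the supports of some of these rows form a sunflower, meaning that all their pairwise intersections equal one set $G$. For $r\ne r'$ we have $w_r^\top w_{r'}+u_r^\top u_{r'}=0$. The vectors $(w_r|_G,u_r)$ are then nonzero and pairwise orthogonal, so there are at most $2q$ of them.

By \citet{ER}, any family of more than $j!(2q)^j$ sets of size $j$ contains a sunflower with $2q+1$ members. As $W$ is nonsingular, at most $q$ of our rows share a support. The number of rows of size at most $q$ is therefore bounded by a constant $C_q$. Hence $1-\Phi_W(\eps)\le e^{-(q+1)\eps}+C_q/N$, which gives Part (c).

Part (d) follows from Theorem~\ref{THM:exact}(a) and from the fact that, for $q=1$, every row of $\Sigma^{-1/2}$ has the largest possible size $N$. \qed

\end{document}
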